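# A Short Proof of the PAC-Bayesian Chernoff Analogue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodríguez-Gálvez, Thobaben, and Skoglund extended Chernoff's inequality to the PAC-Bayesian setting by partitioning the event space, tuning a parameter on each cell, and taking a union bound. We give a proof with *no partition and no tuned parameter*, which applies Markov's inequality once to one explicit random variable. The argument yields all four versions of their theorem with smaller constants, and its bound on the failure probability is exact in the worst case. We also give short proofs of their gradient descent counterexample and of their sharpest uniform bound for private algorithms.

**Keywords:** Generalization, PAC-Bayesian Bounds, Chernoff Inequality

## 1. Introduction

Chernoff's method controls the generalization error of a fixed hypothesis by bounding an exponential moment with a parameter $\lambda$ and then choosing the best $\lambda$. A PAC-Bayesian guarantee must cover all posterior distributions at once. The best $\lambda$ then depends on the posterior, and through it on the data, so it cannot simply be substituted.

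### 1.1 Background

The monograph of Rodríguez-Gálvez, Thobaben, and Skoglund [1], following their article [2], overcomes this difficulty with a technique for optimizing parameters inside probabilistic statements. The monograph covers many topics and does not designate a single main theorem. We take as its main theorem the result for which this technique was created, the *PAC-Bayesian Chernoff analogue* [1, Section 5.4.1].

Our observation is that $\lambda$ never has to be chosen. At a fixed error threshold, we may minimize over $\lambda$ *after* seeing the data, because the expectation of an infimum is at most the infimum of the expectations. The thresholds are then combined by an integral, a step borrowed from Blanchard and Fleuret's *Occam's hammer* [3].

### 1.2 Overview of the Note

Section 2 fixes the notation. Section 3 states and proves the main theorem and compares the proof with earlier ones; the core argument is in Section 3.1. Section 4 is independent of the rest and treats two other results announced in the abstract of [1]. Section 5 discusses limitations. No lemma from [1] or [2] is used.

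## 2. Preliminaries

The training set $S=(Z_1,\dots,Z_n)$ consists of independent copies of a random instance $Z$. For a measurable loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R_+$ with finite population risks, the generalization error is
$$\mathrm{gen}(w,S):=\mathbb E[\ell(w,Z)]-\frac1n\sum_{i=1}^n\ell(w,Z_i).$$

**Definition 1.** The loss has a *cumulant generating function (CGF) bounded by $\psi$* if $\psi$ is continuous on an interval $[0,b)$, where $0<b\le\infty$, and
$$\log\mathbb E\big[e^{\lambda(\mathbb E[\ell(w,Z)]-\ell(w,Z))}\big]\le\psi(\lambda)\qquad\text{for all } w\in\mathcal W,\ \lambda\in[0,b).$$

In [1], $\psi$ is also convex and continuously differentiable, with $\psi(0)=\psi'(0)=0$. We do not need these properties. By independence, Definition 1 gives
$$\mathbb E\big[e^{n\lambda\,\mathrm{gen}(w,S)}\big]\le e^{n\psi(\lambda)}.\tag{1}$$

The convex conjugate of $\psi$ and its generalized inverse are
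$$\psi_*(t):=\sup_{\lambda\in[0,b)}\{\lambda t-\psi(\lambda)\},\qquad \psi_*^{-1}(y):=\inf\{t\ge0:\psi_*(t)>y\},$$
with $\inf\varnothing=\infty$. Both are non-decreasing, and $t>\psi_*^{-1}(y)$ implies $\psi_*(t)>y$.

Throughout, $\mathbb Q$ is a *prior* on $\mathcal W$ that does not depend on $S$. For a *posterior* $\mathbb P$ on $\mathcal W$, we write
$$G(\mathbb P):=\mathbb E_{w\sim\mathbb P}[\mathrm{gen}(w,S)],\qquad K(\mathbb P):=\mathrm D_{\mathrm{KL}}(\mathbb P\Vert\mathbb Q).$$
We only consider posteriors with $K(\mathbb P)<\infty$, since the bounds are otherwise vacuous. For these, a change of measure and Jensen's inequality give the easy half of the Donsker–Varadhan formula:
$$\mathbb E_{\mathbb Q}\big[e^{f}\big]\ \ge\ \mathbb E_{\mathbb P}\Big[e^{f-\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}}\Big]\ \ge\ e^{\mathbb E_{\mathbb P}[f]-K(\mathbb P)}.\tag{2}$$
Applying (2) to the positive part of $n\lambda\,\mathrm{gen}(\cdot,S)$ and using (1) shows that, almost surely, $G(\mathbb P)$ is well defined for all these posteriors.

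## 3. PAC-Bayesian Bounds for Losses With a Bounded CGF

The Chernoff analogue appears in [1] in four versions, which differ only in the penalty charged for the relative entropy.

**Theorem 1 (PAC-Bayesian Chernoff analogue [1, Section 5.4.1 and Appendix 5.C]).** *Suppose that the CGF of the loss is bounded by $\psi$. Fix $\beta\in(0,1)$ and one of the following penalties:*

- *(a) $g(k)=k+\log\frac{en}{\beta}$ for $k\le n$, and $g(k)=\infty$ otherwise;*
- *(b) $g(k)=k+\log\frac{e\pi^2(k+1)^2}{6\beta}$;*
- *(c) $g(k)=1.1k+\log\frac{10e\pi^2}{\beta}$;*
- *(d) $g(k)=e\max\{k,1\}+\log\frac{2+\log n}{\beta}$ for $k\le n$, and $g(k)=\infty$ otherwise.*

*Outside an event of probability at most $\beta$, every posterior $\mathbb P$ satisfies*
$$G(\mathbb P)\le\psi_*^{-1}\left(\frac{g(K(\mathbb P))}{n}\right).\tag{3}$$

The exceptional event is common to all posteriors, so $\mathbb P$ may depend on the data. When $K(\mathbb P)>n$, versions (a) and (d) in [1] bound the population risk by its essential supremum. That holds almost surely by definition, so we record it as an infinite penalty.

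### 3.1 One Bound for All Penalties

All four versions follow from the next statement.

**Theorem 2.** *Suppose that the CGF of the loss is bounded by $\psi$, and let $g:[0,\infty)\to[0,\infty]$ be non-decreasing. Then (3) holds for every posterior outside an event of probability at most*
$$\delta(g):=e^{-g(0)}+\int_0^\infty e^{k-g(k)}\,\mathrm dk.$$

The first term is what the classical Chernoff bound costs for a fixed hypothesis. The integral is the price of letting the posterior move away from the prior.

*Proof.* For a threshold $t\ge0$, define the random variable
$$A(t):=\inf_{\lambda}\ \mathbb E_{w\sim\mathbb Q}\big[e^{n\lambda(\mathrm{gen}(w,S)-t)}\big],$$
and set $A(\infty):=0$. The infimum runs over the rational $\lambda\in(0,b)$, so $A$ is jointly measurable in $(t,S)$. It is also non-increasing in $t$.

Moving the infimum outside the expectation, and using (1) and the continuity of $\psi$, we get
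$$\mathbb E[A(t)]\le\inf_\lambda e^{-n(\lambda t-\psi(\lambda))}=e^{-n\psi_*(t)}.\tag{4}$$
In the other direction, applying (2) for each $\lambda$ gives
$$A(t)\ge e^{-K(\mathbb P)}\qquad\text{whenever } G(\mathbb P)\ge t.\tag{5}$$

Now fix $\eta>0$, let $t_k:=\psi_*^{-1}(g(k)/n)+\eta$ for real $k\ge0$, and define
$$V_\eta:=A(t_0)+\int_0^\infty e^kA(t_k)\,\mathrm dk.$$
By (4), $\mathbb E[A(t_k)]\le e^{-g(k)}$. Tonelli's theorem gives $\mathbb E[V_\eta]\le\delta(g)$, and Markov's inequality gives $\Pr[V_\eta\ge1]\le\delta(g)$.

Suppose that a posterior with relative entropy $K$ violates (3) by at least $\eta$. Then $G(\mathbb P)\ge t_K\ge t_k$ for every $k\le K$, so (5) yields
$$V_\eta\ \ge\ e^{-K}\Big(1+\int_0^Ke^k\,\mathrm dk\Big)=1.$$
The events $\{V_\eta\ge1\}$ increase as $\eta\downarrow0$. Their union therefore has probability at most $\delta(g)$, and it contains every training set on which (3) fails. ∎

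### 3.2 Recovering the Four Versions

Theorem 1 now reduces to three elementary integrals.

**Version (a).** Take $g(k)=k+\log\frac{n+1}{\beta}$ on $[0,n]$ and $g=\infty$ elsewhere. Then
$$\delta(g)=\frac{\beta}{n+1}(1+n)=\beta.$$
This implies (a), since $n+1<en$.

**Version (b).** Take $g(k)=k+\log\frac{2(k+1)^2}{\beta}$. Then
$$\delta(g)=\frac\beta2\Big(1+\int_0^\infty\frac{\mathrm dk}{(k+1)^2}\Big)=\beta.$$
This implies (b), with $2$ in place of $e\pi^2/6\approx4.47$.

**Versions (c) and (d).** For $a>1$, take
$$g(k)=ak+\log\frac{a}{(a-1)\beta},\qquad\text{so that}\qquad\delta(g)=\frac{(a-1)\beta}{a}\Big(1+\frac1{a-1}\Big)=\beta.\tag{6}$$
The choice $a=1.1$ gives (c), with $11$ in place of $10e\pi^2\approx268$. The choice $a=e$ gives (d), since $e/(e-1)<2$. It also removes the cutoff and the $\log n$ from that version.

This completes the proof of Theorem 1.

### 3.3 Tightness of the Bound

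The integral in Theorem 2 is not an artifact of the proof.

**Proposition 1.** *Let $g:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, and let $0<\delta'<\delta(g)<1$. There is a learning problem with $n=1$, satisfying all the assumptions of [1], in which some posterior violates (3) with probability greater than $\delta'$.*

Thus, for such penalties, $\delta(g)$ cannot be replaced by any smaller quantity that depends only on $g$. The construction plays no role in Theorem 1 and is left to Appendix A.

### 3.4 Related Approaches

**Discretization.** The proof in [1, 2] starts from a PAC-Bayesian bound for a fixed $\lambda$ [4] and splits the event space according to the value of the relative entropy. It selects a parameter and a confidence level for each cell, takes a union bound, and undoes the rounding. Selecting the parameter requires a variational formula for $\psi_*^{-1}$ and a separate discussion of an optimum that is not attained. The argument is run three times to obtain (a), (b), and (d). Hellström and Guedj [5] obtain related statements by union bounds. These proofs are not long, but Section 3.1 dispenses with each of these steps and runs only once.

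**Exponential moments of the Cramér transform.** Casado, Ortega, Pérez, and Masegosa [6] already avoid grids. They compare the Cramér transform of the generalization error with an exponential random variable. For $n\ge2$, they obtain
$$G(\mathbb P)\le\psi_*^{-1}\left(\frac{K(\mathbb P)+\log(n/\beta)}{n-1}\right).$$
This does not imply Theorem 1, because the coefficient of $\log(1/\beta)$ exceeds $1/n$. Conversely, (6) with $a=n/(n-1)$ gives the smaller argument $\frac{K(\mathbb P)}{n-1}+\frac{\log(n/\beta)}{n}$.

**Occam's hammer.** The closest antecedent of our proof is [3, Theorem 1]. Blanchard and Fleuret replace a union bound over the values of the posterior density by an integral over its level sets. Our integral over $k$ is that device in logarithmic coordinates. Their theorem concerns one hypothesis drawn from the output of one algorithm. The ingredient added here is $A(t)$, whose properties (4) and (5) let the device control posterior averages, simultaneously over all posteriors.

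**Mixtures.** Averaging exponential statistics before applying Markov's inequality is the idea behind the method of mixtures [7]. There one integrates over $\lambda$. Here we minimize over $\lambda$ and integrate over thresholds, so the integral does not involve $\psi$.

## 4. Two Further Results of the Monograph

### 4.1 Failure of the Bounds Using Conditional Mutual Information

Let $\tilde S=(\tilde Z_{i,0},\tilde Z_{i,1})_{i\le n}$ contain $2n$ independent instances. Let $U_1,\dots,U_n$ be independent fair bits, independent of $\tilde S$, and train on $Z_i=\tilde Z_{i,U_i}$. Write $\mathbf L$ for the array of losses of the output on $\tilde S$.

The counterexample in [1, Section 4.7.2], due to Haghifam et al. [8], uses dimension $2n^2$, a birthday estimate, and Fano's inequality. We keep its linear loss and add the folklore trick of storing a sample in the digits of a number.

**Theorem 3.** *For every $n$, there are a convex, $1$-Lipschitz loss on $\mathcal W=[-1,1]$ and a data distribution with the following property. Projected gradient descent, started at $0$ and run for $T=n^2$ steps of size $n^{-3/2}$, satisfies $\mathbb E[\mathrm{gen}(W_T,S)]\le n^{-1/2}$, while*
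$$\mathrm I(W_T;U_i\mid\tilde Z_{i,0},\tilde Z_{i,1})\ge\tfrac12\log2\ \text{ for all } i,\qquad\mathrm I(\mathbf L;U\mid\tilde S)\ge\tfrac n2\log2.$$

The algorithm therefore generalizes, although the bounds built from these information measures do not vanish.

*Proof.* Let $\ell(w,z)=1-wz$, with $Z$ uniform on $\{(n+1)^{-j}:1\le j\le2n\}$. The iterates stay in $[0,\sqrt n/(n+1)]$, so the projection is inactive and $W_T=n^{-1/2}\sum_iZ_i$. Consequently, $\mathbb E[\mathrm{gen}(W_T,S)]=\mathrm{Var}(Z)/\sqrt n\le n^{-1/2}$.

The base-$(n+1)$ digits of $\sqrt n\,W_T$ count the occurrences of each value in $S$. With probability at least $1/2$, the unused instance $\tilde Z_{i,1-U_i}$ differs from all $n$ training instances. The triple $(W_T,\tilde Z_{i,0},\tilde Z_{i,1})$ shows whether this has happened and, if so, determines $U_i$. Hence
$$\mathrm H(U_i\mid W_T,\tilde Z_{i,0},\tilde Z_{i,1})\le\tfrac12\log2,$$
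which gives the first information bound. Since $(\mathbf L,\tilde S)$ determines $W_T$, subadditivity of entropy gives $\mathrm H(U\mid\mathbf L,\tilde S)\le\frac n2\log2$, which gives the second. ∎

### 4.2 Private Algorithms on Discrete Data

Let $|\mathcal Z|=m+1\ge2$, and let $\mathbb P_s$ be the output distribution of a permutation invariant algorithm on the training set $s$. Suppose that $\mathrm D_{\mathrm{KL}}(\mathbb P_s\Vert\mathbb P_{s'})\le\phi(k)$ whenever $s$ and $s'$ differ in at most $k$ instances. By group privacy, this holds with $\phi(k)=\varepsilon k$ under $\varepsilon$-differential privacy [9, Theorem 2.2]. It holds with $\phi(k)=\mu^2k^2/2$ under $\mu$-Gaussian differential privacy [10].

Both [1] and the later refinement [11] cover the set of histograms by hypercubes. Counting is enough, through a discrete form of Blum and Kalai's shrunken-simplex argument [12].

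**Proposition 2.** *Let $\mathbb Q$ be the uniform mixture of the output distributions over all $\binom{n+m}{m}$ histograms. For every $s$ and every integer $0\le k\le n$,*
$$K(\mathbb P_s)\le\phi(k)+\log\frac{\binom{n+m}{m}}{\binom{k+m}{m}}\le\phi(k)+m\log\frac{n+1}{k+1}.$$

*Proof.* Keep $n-k$ instances of $s$ and replace the others arbitrarily. This produces $\binom{k+m}{m}$ distinct histograms. Let $\mathbb Q_s$ be the uniform mixture of their output distributions. Convexity gives $\mathrm D_{\mathrm{KL}}(\mathbb P_s\Vert\mathbb Q_s)\le\phi(k)$. Moreover, $\mathbb Q\ge\alpha\mathbb Q_s$, where
$$\frac1\alpha=\frac{\binom{n+m}{m}}{\binom{k+m}{m}}=\prod_{i=1}^m\frac{n+i}{k+i}\le\Big(\frac{n+1}{k+1}\Big)^m.$$
Therefore $K(\mathbb P_s)\le\phi(k)+\log(1/\alpha)$. ∎

To compare with [1, Proposition 6.5], put $(p,r)=(1,m/\varepsilon)$ or $(2,\sqrt m/\mu)$, so that $\phi(k)=\frac mp(k/r)^p$. Let $x=n/r$ and $c_m=m-\frac12\log(2\pi m)>0$. That proposition consists of the following three upper bounds on $K(\mathbb P_s)$.

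- *The bound $m\log(1+n/m)+c_m$, without privacy.* Take $k=0$ and use $\binom{n+m}{m}\le(n+m)^m/m!$ together with $m!\ge\sqrt{2\pi m}\,(m/e)^m$.
- *The bound $m^p\phi(n)+c_m$, when $x\le1/m$.* Take $k=n$.
- *The bound $\frac mp+m\log(x+\frac12)+c_m$, when $x>1/m$ and $r\ge m$.* If $x\ge1$, take $k=\lfloor r\rfloor\ge1$. Then $\frac{n+1}{k+1}\le x+\frac12$, which gives the bound even without $c_m$. If $x<1$, then $m\ge2$ and $c_m\ge m/3$. Take $k=n$ and use $\frac{x^p}{p}\le\frac1p+\log(x+\frac12)+\frac13$. This inequality holds at $0$ and $1$, and between them by concavity.

## 5. Discussion and Future Work

The PAC-Bayesian Chernoff analogue follows from an upper bound on the mean of $A(t)$ and a lower bound on its value. Whether a penalty is admissible then becomes a matter of evaluating $\delta(g)$.

Our argument needs one function $\psi$ for all hypotheses, as in [1], and does not recover the hypothesis-dependent bounds of [6]. Proposition 1 is a worst-case statement, so smaller penalties may be possible for a given $\psi$ or for $n\ge2$. Finding the best penalty for sub-Gaussian losses would be a natural next step. Finally, Section 4.2 covers the uniform relative entropy bound only; we have not revisited the typicality-based bounds of [1, Proposition 6.6] and [11].

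## Appendix A. Proof of Proposition 1

The construction adapts the random arcs of [3, Proposition 5]. The additional point is to make Chernoff's bound nearly exact at several thresholds at once.

Since $\delta(g)<\infty$, we have $g(k)\to\infty$. Let $\nu$ be the measure on $[0,\infty)$ with $\nu([k,\infty))=e^{-g(k)}$. Tonelli's theorem gives $\int e^k\,\mathrm d\nu(k)=\delta(g)$. Put $k_j=jh$ and $q_j=\nu([k_j,k_{j+1}))$. For small $h>0$, large $N$, and $\theta<1$ close to $1$,
$$\delta'<\theta\sum_{j=0}^{N-1}e^{k_j}q_j<1.$$

Let $\mathcal W$ be a circle of length one and let $\mathbb Q$ be uniform on it. An instance is a pair $Z=(J,Y)$ of independent variables. The point $Y$ is uniform on the circle. The label $J$ equals $j\in\{0,\dots,N-1\}$ with probability $\theta e^{k_j}q_j$, and takes a dummy value otherwise.

For $u\in(0,1)$, let $\tau_j=1-u^{j+1}$. Define $X(w,Z)=\tau_j$ if $J=j$ and $w$ lies in the arc of length $e^{-k_j}$ starting at $Y$. In all other cases, let $X(w,Z)=-c$. The law of $X(w,Z)$ does not depend on $w$ and gives mass $\theta q_j$ to $\tau_j$. We choose $c>0$ so that its mean is zero.

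The loss $\ell=1-X$ is bounded and non-negative, and $\mathrm{gen}=X$ when $n=1$. Let $\psi$ be the CGF of $X$ on $[0,\infty)$. It is smooth and convex, with $\psi(0)=\psi'(0)=0$.

Fix $j$ and take $\lambda=u^{-j-1/2}$. The values $\tau_i$ with $i\ge j$ have total mass at most $\theta e^{-g(k_j)}$ and satisfy $\lambda(\tau_i-\tau_j)\le\sqrt u$. Every other value of $X$ is at most $1-u^j$. Hence
$$e^{\psi(\lambda)-\lambda\tau_j}\le\theta e^{-g(k_j)}e^{\sqrt u}+e^{-(1-u)/\sqrt u}.$$
For small enough $u$, the right-hand side is below $e^{-g(k_j)}$ for all $j<N$. Thus $\lambda t-\psi(\lambda)>g(k_j)$ at $t=\tau_j$, and also at slightly smaller $t$. It follows that $\psi_*^{-1}(g(k_j))<\tau_j$.

On the event $\{J=j\}$, the uniform posterior on the arc has $K(\mathbb P)=k_j$ and $G(\mathbb P)=\tau_j$, so it violates (3). These events are disjoint, and their total probability exceeds $\delta'$. ∎

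## References

[1] B. Rodríguez-Gálvez, R. Thobaben, and M. Skoglund, "An information-theoretic approach to generalization theory," arXiv:2408.13275, 2024.

[2] B. Rodríguez-Gálvez, R. Thobaben, and M. Skoglund, "More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to anytime validity," *Journal of Machine Learning Research*, vol. 25, 2024.

[3] G. Blanchard and F. Fleuret, "Occam's hammer: A link between randomized learning and multiple testing FDR control," arXiv:math/0608713, 2006.

[4] P. K. Banerjee and G. Montúfar, "Information complexity and generalization bounds," in *IEEE International Symposium on Information Theory (ISIT)*, 2021.

[5] F. Hellström and B. Guedj, "Comparing comparators in generalization bounds," arXiv:2310.10534, 2023.

[6] I. Casado, L. A. Ortega, A. Pérez, and A. R. Masegosa, "PAC-Bayes-Chernoff bounds for unbounded losses," in *Advances in Neural Information Processing Systems (NeurIPS)*, 2024.

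[7] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Pseudo-maximization and self-normalized processes," *Probability Surveys*, vol. 4, 2007.

[8] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, and G. K. Dziugaite, "Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization," in *International Conference on Algorithmic Learning Theory (ALT)*, 2023.

[9] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.

[10] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *Journal of the Royal Statistical Society, Series B*, vol. 84, 2022.

[11] Y. Liu, C. H. M. Shiu, L. Wang, and D. Gündüz, "On the generalization error of differentially private algorithms via typicality," arXiv:2601.08386, 2026.

[12] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, 1999.
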